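# Worst-Case Extinction Thresholds of a Coupled SIS Bi-Virus Process and the Limits of Its Mean-Field Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two susceptible-infected-susceptible (SIS) viruses on a network, where carrying one virus multiplies the rate of catching the other by a coupling parameter $\epsilon$. Gracy et al. derived a mean-field model from the underlying $4^n$-state Markov process, and gave a spectral condition for eradication when $\epsilon\le1$. We study how far such a guarantee extends to the Markov process itself when $\epsilon>1$.

For identical viruses on any strongly connected weighted digraph, we prove that the process dies out exponentially fast if the reproduction number $R$ is below $(2\sqrt{\epsilon+3}-3)/\epsilon$. The usual first-moment argument reaches only $1/\epsilon$. For every $\epsilon>2$ and any prescribed margin, we construct bounded-degree weighted digraphs on which one coinfected agent can start an exponentially long outbreak once $R$ exceeds $2\sqrt{\epsilon-1}/\epsilon$ by that margin. On the same networks, the mean-field model predicts global eradication until $R$ is within that margin of one.

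Consequently, the mean-field model is not an upper bound for the process. Over bounded-degree directed networks with bounded rates, the worst factor by which it overestimates the threshold is $\sqrt\epsilon/2+O(1)$ for identical viruses. If the viruses may use different contact graphs, the worst factor is exactly $\epsilon$, for every $\epsilon>1$, even with unweighted graphs and unit healing rates.

## 1. Introduction

A networked epidemic is a Markov process whose state space grows exponentially with the number of agents. It is therefore usually studied through a mean-field model, in which the agents are treated as independent. For one SIS virus this replacement is safe. Infections are positively correlated (Donnelly, 1993; Cator and Van Mieghem, 2014), so the mean-field model bounds the true infection probabilities from above on every weighted digraph (Simon and Kiss, 2018). See McVinish (2022) for related comparison results. Moreover, a reproduction number below one forces fast extinction (Ganesh et al., 2005).

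This paper concerns two viruses that can infect an agent simultaneously. Building on Beutel et al. (2012), Gracy et al. (2022) formulated a $4^n$-state process with coupling parameters $\epsilon^{(1)},\epsilon^{(2)}$, and analyzed its mean-field model. Their Theorem 1 gives global eradication when both reproduction numbers are at most one and both coupling parameters lie in $[0,1]$. Their Proposition 1 gives local exponential stability of the healthy state, for any coupling, when both reproduction numbers are below one. In their Section 8.1, which simulates identical viruses with $\epsilon=3$, they describe the model as bounding the Markov process from above, without proof.

It is known that cooperation can lower the threshold. In a well-mixed population, identical viruses with $\epsilon>2$ have an endemic equilibrium once $R\ge2\sqrt{\epsilon-1}/\epsilon$ (Chen et al., 2017). Simulations of cooperating SIR viruses show that correlations can produce outbreaks from small seeds, which mean-field equations miss (Grassberger et al., 2016).

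The closest rigorous result we know is that of Durrett and Yao (2020), for a lattice process in which coinfection lowers the healing rate to $\mu$. They show that the critical value has order $\sqrt\mu$. In dimensions two and higher their lower bound is asymptotic to $\sqrt{\mu/2}$, whereas the mean-field value is asymptotic to $2\sqrt\mu$. Their proof counts singly and doubly infected sites and uses the regularity of the lattice. We know of no earlier square-root bound for general networks.

We prove the following.

1. For identical viruses on any strongly connected weighted digraph, $R<(2\sqrt{\epsilon+3}-3)/\epsilon$ forces exponentially fast extinction of the Markov process; see Theorem 1. The leading term $2/\sqrt\epsilon$ is optimal.
2. For identical viruses and $\epsilon>2$, there are weighted digraphs on which the mean-field model misses an exponentially long outbreak throughout almost the whole interval $2\sqrt{\epsilon-1}/\epsilon<R<1$; see Theorem 2.
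3. For viruses on different digraphs, and any coupling parameters above one, the first-moment condition cannot be improved, even if one also knows that the mean-field model is globally exponentially stable; see Theorem 3.
4. These results determine the worst-case ratio between the mean-field threshold and the true one, exactly in general and up to an additive constant for identical viruses; see Corollary 1.

Section 2 recalls the model, and Section 3 states the questions. Extinction is treated in Section 4, persistence in Section 5, and the comparison of thresholds in Section 6. Section 7 lists what remains open. The longer proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\bar m=3-m$ for the virus other than $m\in[2]$. Vector inequalities are entrywise, and $\rho(\cdot)$ is the spectral radius.

## 2. The Model

Let $\xi_i^{(m)}(t)\in\{0,1\}$ indicate whether agent $i\in[n]$ carries virus $m$. The agent is *healthy* if it carries neither virus, and *coinfected* if it carries both. Let $B^{(m)}=[\beta_{ij}^{(m)}]$, where $\beta_{ij}^{(m)}$ is the infection rate along the arc $j\to i$, and let $D^{(m)}=\operatorname{diag}(\delta_i^{(m)})$.

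Agent $i$ loses virus $m$ at rate $\delta_i^{(m)}$. If it does not carry virus $m$, it acquires it at rate
$$\big(1+(\epsilon^{(\bar m)}-1)\xi_i^{(\bar m)}\big)\,(B^{(m)}\xi^{(m)})_i. \tag{1}$$
This is the Markov process of Gracy et al. (2022). We write $\tau$ for the first time at which all agents are healthy.

In the mean-field model, $x_i^{(m)}$ is the probability of carrying only virus $m$, and $z_i$ that of carrying both. Put $y^{(m)}=x^{(m)}+z$, $\sigma_i=1-x_i^{(1)}-x_i^{(2)}-z_i$, and $\lambda^{(m)}=B^{(m)}y^{(m)}$. The equations are
$$
\begin{aligned}
\dot x_i^{(m)}&=-\delta_i^{(m)}x_i^{(m)}+\delta_i^{(\bar m)}z_i+\sigma_i\lambda_i^{(m)}-\epsilon^{(m)}x_i^{(m)}\lambda_i^{(\bar m)},\\
\dot z_i&=-(\delta_i^{(1)}+\delta_i^{(2)})z_i+\epsilon^{(1)}x_i^{(1)}\lambda_i^{(2)}+\epsilon^{(2)}x_i^{(2)}\lambda_i^{(1)}.
\end{aligned}\tag{2}
$$
Their state space is the invariant set on which all $x_i^{(m)},z_i,\sigma_i$ are nonnegative. Adding the two equations gives
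$$\dot y_i^{(m)}=-\delta_i^{(m)}y_i^{(m)}+\big(1-y_i^{(m)}+(\epsilon^{(\bar m)}-1)x_i^{(\bar m)}\big)\lambda_i^{(m)}. \tag{3}$$

The reproduction numbers are $R_m=\rho\big((D^{(m)})^{-1}B^{(m)}\big)$. The spectral conditions of Gracy et al. (2022) are equivalent to $R_m\le1$, or to $R_m<1$ in their strict form.

## 3. Problem Formulation

### 3.1. Problem Statements

We address three questions.

(i) For identical viruses, which reproduction numbers guarantee fast extinction of the Markov process on every network?

(ii) Which pairs $(R_1,R_2)$ do so when the viruses are not identical?

(iii) Does global stability of the healthy state of (2) imply fast extinction? If not, how far apart can the two thresholds be?

### 3.2. Key Assumptions and Preliminaries

The first assumption is in force throughout. The second is used only where stated.

**Assumption 1.** All healing rates are positive. Each $B^{(m)}$ is nonnegative and irreducible, with zero diagonal.

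**Assumption 2.** The viruses are identical: $D^{(1)}=D^{(2)}=D$, $B^{(1)}=B^{(2)}=B$, and $\epsilon^{(1)}=\epsilon^{(2)}=\epsilon$. We then write $R=R_1=R_2$.

Let $\delta_{\min}$ be the smallest healing rate. By the Perron–Frobenius theorem, there is a positive vector $u^{(m)}$ with
$$(u^{(m)})^\top B^{(m)}=R_m(u^{(m)})^\top D^{(m)}.$$
Set $\kappa_m=\sum_iu_i^{(m)}/\min_iu_i^{(m)}$. The index $m$ is dropped under Assumption 2.

A *bounded family* is a sequence of networks with $n\to\infty$, in which the in- and out-degrees are bounded, and all healing rates and nonzero infection rates lie in a fixed compact subset of $(0,\infty)$.

In such a family, the eigenvector equation bounds the ratio of the entries of $u^{(m)}$ along each arc. Hence
$$\log\kappa_m=O(\log n+\text{diameter of the graph of }B^{(m)})=O(n). \tag{4}$$

We say that a bounded family *sustains an outbreak* if there are $c,T>0$ such that every large member has an agent with the following property. Start the process with that agent coinfected and all others healthy. Then, with probability at least $1/2$, at least $cn$ agents are coinfected at every time $jT$ with $j$ an integer and $c^{-1}\log n\le j\le e^{cn}$. In particular, $\mathrm E\tau$ is exponential in $n$.

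When $\epsilon^{(1)},\epsilon^{(2)}\ge1$, the process can be built from independent Poisson processes as follows.

- *Healing marks*, of rate $\delta_i^{(m)}$, remove virus $m$ from agent $i$.
- *Ordinary $m$-arrows* $j\to i$, of rate $\beta_{ij}^{(m)}$, give virus $m$ to $i$ if $j$ carries it.
- *Special $m$-arrows*, of rate $(\epsilon^{(\bar m)}-1)\beta_{ij}^{(m)}$, do the same, but only if $i$ carries virus $\bar m$.

Each mark and arrow acts as an increasing map of the state, and arrows never remove a virus. This proves the next lemma.

**Lemma 1.** *Let $\epsilon^{(1)},\epsilon^{(2)}\ge1$. Lowering the initial state, deleting arrows, or adding healing marks can only lower the process at all later times.*

We also use two classical results.

**Lemma 2** (Harris, 1977). *Consider a continuous-time Markov chain on $\{0,1\}^k$ that flips one coordinate at a time. Suppose its $0\to1$ rates are increasing functions of the state, and its $1\to0$ rates are constant. If it starts from a deterministic state, then any two increasing functions of its state at time $t$ have nonnegative covariance.*

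**Lemma 3** (Kurtz, 1970). *Suppose the agents form finitely many classes of size $d$. Suppose each agent's transition rates are polynomials, depending on its class but not on $d$, in the fractions of each class in each state. If the initial fractions converge as $d\to\infty$, then the fractions converge in probability, uniformly on bounded time intervals, to the solution of the corresponding differential equation.*

## 4. Extinction of the Viruses

We first record what the standard first-moment argument (Ganesh et al., 2005) gives.

**Proposition 1.** *Let $\epsilon^{(1)},\epsilon^{(2)}\ge0$, $R_1,R_2<1$, and $\epsilon^{(2)}R_1<1$. Put $\theta_1=1-\max\{1,\epsilon^{(2)}\}R_1$ and $\theta_2=1-R_2$. From every initial state,*
$$\mathrm E\tau\le\sum_{m=1}^2\frac{1+\log\kappa_m}{\theta_m\delta_{\min}}.$$
*The same holds with the viruses interchanged.*

*Proof:* By (1), $\mathrm E[(u^{(1)})^\top\xi^{(1)}(t)]$ decays at least at the exponential rate $\theta_1\delta_{\min}$. Virus 1 is therefore present at time $t$ with probability at most $\kappa_1e^{-\theta_1\delta_{\min}t}$. A tail bound $Ce^{-ct}$ with $C\ge1$ gives a mean of at most $(1+\log C)/c$. Once virus 1 is gone, the same argument applies to virus 2 with $\theta_2$. ∎

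For identical viruses, Proposition 1 requires $R<1/\epsilon$. Much more is true. Define
$$r_-(\epsilon)=\frac{2\sqrt{\epsilon+3}-3}{\epsilon},\qquad r_+(\epsilon)=\frac{2\sqrt{\epsilon-1}}{\epsilon}.$$
For $\epsilon>1$ we have $1/\epsilon<r_-(\epsilon)<1$.

**Theorem 1.** *Under Assumption 2, let $\epsilon>1$ and $\theta:=r_-(\epsilon)-R>0$. Put $Y=\xi^{(1)}+\xi^{(2)}$. From every initial state,*
$$\int_0^\infty\mathrm EY(t)\,dt\le\big(r_-(\epsilon)D-B\big)^{-1}Y(0), \tag{5}$$
$$\mathrm E[u^\top Y(t)]\le\theta^{-1}e^{-\theta\delta_{\min}t}\,u^\top Y(0), \tag{6}$$
*and $\mathrm E\tau\le(1+\log(2\kappa/\theta))/(\theta\delta_{\min})$.*

*Proof:* See the Appendix.

No bound on degrees, weights or healing rates is needed. Inequality (5) is a valid substitute for the mean-field upper bound: the expected time spent infected is dominated by that of a linear model whose healing rates are multiplied by $r_-(\epsilon)$. On a bounded family with $\theta$ bounded below, (4) shows that the mean extinction time is at most linear in $n$. The same holds in Proposition 1.

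The proof rests on a simple tradeoff. To keep an agent coinfected, the network must resupply each virus soon after it is lost. By monotonicity, it then also wastes many infection attempts while that virus is still present. We quantify this waste separately for each infection episode of each agent.

**Remark 1.** By Lemma 1, the extinction bound also applies to distinct viruses with coupling parameters at least one. Take $B$ and $\epsilon$ to be the entrywise maxima, and $D$ the entrywise minimum, of the two sets of parameters.

## 5. Persistence of Viruses

### 5.1. Identical Viruses

The number $r_+(\epsilon)$ is the well-mixed threshold recalled in the Introduction, and $r_+(\epsilon)<1$ for $\epsilon>2$. The next theorem shows that the process can persist down to this value on networks where the mean-field model gives no warning.

**Theorem 2.** *Let $\epsilon>2$ and $\gamma\in(0,1)$. There is a bounded family $(D,\hat B)$ of weighted digraphs, using only two healing rates, such that the following hold for identical viruses whose infection matrix $B$ is any positive multiple of $\hat B$.*

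*(i) If $R\le1-\gamma$, the healthy state of (2) is globally exponentially stable, with constants independent of $n$ in the maximum norm.*

*(ii) If $R\ge(1+\gamma)r_+(\epsilon)$, the family sustains an outbreak.*

*Proof:* See the Appendix.

Since $0<r_+(\epsilon)-r_-(\epsilon)<3/\epsilon$ for $\epsilon>2$, Theorems 1 and 2 answer Question (i) up to an error of $3/\epsilon$ in a threshold of order $2/\sqrt\epsilon$.

### 5.2. Viruses with Different Spreading Graphs

When the two graphs may differ, the square-root improvement disappears.

**Theorem 3.** *Let $\epsilon^{(1)},\epsilon^{(2)}>1$ and $\gamma\in(0,1)$. There is a sequence of pairs of strongly connected digraphs, with $n\to\infty$, bounded degrees and binary adjacency matrices $A^{(1)},A^{(2)}$, such that the following hold for $D^{(m)}=I$ and $B^{(m)}=\beta^{(m)}A^{(m)}$, where $\beta^{(1)},\beta^{(2)}>0$.*

*(i) If $R_1,R_2\le1-\gamma$, the healthy state of (2) is globally exponentially stable, with constants independent of $n$ in the maximum norm.*

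*(ii) If $\epsilon^{(2)}R_1\ge1+\gamma$ and $\epsilon^{(1)}R_2\ge1+\gamma$, the family sustains an outbreak.*

*Proof:* See the Appendix.

In both theorems the reproduction numbers do not vary along the family.

Proposition 1 and Theorem 3 answer Question (ii) away from its boundary. For $R_1,R_2<1$, fast extinction is guaranteed if $\min\{\epsilon^{(2)}R_1,\epsilon^{(1)}R_2\}<1$. If this minimum exceeds one, it can fail on networks where (2) is globally exponentially stable.

The two constructions share a mechanism. Hubs are joined by many parallel chains, and each chain has a weak entrance. The mean-field model lets a small amount of infection into every chain. That amount is too small for cooperation to matter, so it fades along the chain. In the Markov process most chains stay empty, but a few receive both viruses in quantity, and cooperation carries them to the next hub.

## 6. Accuracy of the Mean-Field Threshold

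Let $\epsilon^{(1)}=\epsilon^{(2)}=\epsilon>1$. Given a bounded family, rescale its infection matrices so that $R_1=R_2=R$ on every member. For fixed $R$, the result is again a bounded family. Define two thresholds.

- $R_{\rm mf}$ is the supremum of the $R$ for which the healthy state of (2) is globally asymptotically stable on every member.
- $R_{\rm ex}$ is the supremum of the $R$ for which $\mathrm E\tau$, from the worst initial state, is bounded by a polynomial in $n$.

**Corollary 1.** *For $\epsilon>1$, the supremum of $R_{\rm mf}/R_{\rm ex}$ over bounded families equals $\epsilon$. For $\epsilon>2$, its supremum over bounded families satisfying Assumption 2 lies in $[1/r_+(\epsilon),1/r_-(\epsilon)]$, and is therefore $\sqrt\epsilon/2+O(1)$.*

*Proof:* The healthy state of (2) is unstable for $R>1$ (Gracy et al., 2022, Proposition 1), so $R_{\rm mf}\le1$. By (4), Proposition 1 gives $R_{\rm ex}\ge1/\epsilon$, and Theorem 1 gives $R_{\rm ex}\ge r_-(\epsilon)$ for identical viruses. The lower bounds on the two suprema follow from Theorems 3 and 2 as $\gamma\to0$. ∎

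This answers Question (iii). The table gives the bounds for identical viruses, including the values $\epsilon=3$ and $\epsilon=1000$ simulated by Gracy et al. (2022).

| $\epsilon$ | First-moment bound $1/\epsilon$ | Extinction below $r_-$ | Undetected outbreaks above $r_+$ |
|---|---|---|---|
| 3 | 0.333 | 0.633 | 0.943 |
| 10 | 0.100 | 0.421 | 0.600 |
| 100 | 0.010 | 0.173 | 0.199 |
| 1000 | 0.001 | 0.0603 | 0.0632 |

In particular, at $\epsilon=3$ the model (2) is not an upper bound for the Markov process on general networks.

## 7. Conclusion

We have shown that the spectral eradication condition of the coupled bi-virus model transfers to the Markov process only after a correction. On directed networks, the worst-case correction factor is $\epsilon$ for general viruses with a common coupling parameter $\epsilon>1$, and $\sqrt\epsilon/2+O(1)$ for identical ones. Global stability of the mean-field model does not reduce the correction, exactly in the first case and to leading order in the second.

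Two questions remain open. We have not closed the gap between $r_-$ and $r_+$. In particular, for identical viruses with $1<\epsilon\le2$, we do not know whether $R<1$ always suffices for fast extinction. Also, our examples use directed arcs, and the worst-case ratio on undirected networks may be smaller.

## References

Beutel, A., Prakash, B. A., Rosenfeld, R., and Faloutsos, C. (2012). Interacting viruses in networks: Can both survive? *Proc. 18th ACM SIGKDD*, 426–434.

Cator, E. and Van Mieghem, P. (2014). Nodal infection in Markovian susceptible-infected-susceptible and susceptible-infected-removed epidemics on networks are non-negatively correlated. *Phys. Rev. E*, 89:052802.

Chen, L., Ghanbarnejad, F., and Brockmann, D. (2017). Fundamental properties of cooperative contagion processes. *New J. Phys.*, 19:103041.

Donnelly, P. (1993). The correlation structure of epidemic models. *Math. Biosci.*, 117:49–75.

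Durrett, R. and Yao, D. (2020). The symbiotic contact process. *Electron. J. Probab.*, 25. arXiv:1904.02213.

Ganesh, A., Massoulié, L., and Towsley, D. (2005). The effect of network topology on the spread of epidemics. *Proc. IEEE INFOCOM*, 1455–1466.

Gracy, S., Paré, P. E., Liu, J., Sandberg, H., Beck, C. L., Johansson, K. H., and Başar, T. (2022). Modeling and analysis of a coupled SIS bi-virus model. arXiv:2207.11414.

Grassberger, P., Chen, L., Ghanbarnejad, F., and Cai, W. (2016). Phase transitions in cooperative coinfections: Simulation results for networks and lattices. *Phys. Rev. E*, 93:042316.

Harris, T. E. (1977). A correlation inequality for Markov processes in partially ordered state spaces. *Ann. Probab.*, 5:451–454.

Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43:439–561.

Kurtz, T. G. (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.*, 7:49–58.

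McVinish, R. (2022). Dominating occupancy processes by the independent site approximation. *Electron. Commun. Probab.*, 27, article 56.

Simon, P. L. and Kiss, I. Z. (2018). On bounding exact models of epidemic spread on networks. *Discrete Contin. Dyn. Syst. Ser. B*, 23:2005–2020.

## Appendix

### Proof of Theorem 1

The process is a finite Markov chain that is absorbed in the healthy state in finite mean time. All integrals and expected counts below are therefore finite. The main step is an inequality for a single agent, which holds whatever the value of $R$.

**Lemma 4.** *Under Assumption 2, let $\epsilon>1$, and put $w=\int_0^\infty\mathrm EY(t)\,dt$. For every initial state,*
$$r_-(\epsilon)\,Dw\le Y(0)+Bw. \tag{7}$$

*Proof:* Fix an agent $i$. Rescaling time leaves $\delta_iw_i$ and $(Bw)_i$ unchanged, so we may assume $\delta_i=1$. Write $\Lambda^{(m)}=(B\xi^{(m)})_i$.

*Step 1: Episodes.* An *episode* of virus $m$ is a maximal time interval during which $i$ carries virus $m$. An episode is:

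- *initial* if it begins at time zero;
- *primary* if it begins with an infection of $i$ while $i$ is healthy;
- *secondary* if it begins with an infection of $i$ while $i$ carries the other virus.

Let $n_0=Y_i(0)$, $n_{\rm p}$ and $n_{\rm s}$ be the expected numbers of these three kinds, with both viruses counted. Every episode has mean length one, so
$$w_i=n_0+n_{\rm p}+n_{\rm s}. \tag{8}$$
By (1),
$$n_{\rm p}=\int_0^\infty\mathrm E\big[(1-\xi_i^{(1)})(1-\xi_i^{(2)})(\Lambda^{(1)}+\Lambda^{(2)})\big]\,dt.$$
Define
$$W=\int_0^\infty\mathrm E\big[\xi_i^{(1)}\Lambda^{(2)}+\xi_i^{(2)}\Lambda^{(1)}\big]\,dt.$$
In the sum of these two integrands, the coefficient of each $\Lambda^{(m)}$ is at most one. Hence
$$n_{\rm p}+W\le(Bw)_i. \tag{9}$$

*Step 2: One episode.* Consider an episode of virus 1, and condition on the state $\zeta$ of the whole network at its start. The episode ends at the next virus-1 healing mark at $i$. This occurs after an exponential time of mean one, independent of all other marks and arrows.

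Until then, by the strong Markov property, the network evolves as the chain started from $\zeta$ with $\xi_i^{(1)}$ frozen at one. In this frozen chain, set
$$p(t)=\mathrm E\xi_i^{(2)}(t),\qquad l(t)=\mathrm E\Lambda^{(2)}(t),\qquad q(t)=\epsilon\,\mathrm E\big[(1-\xi_i^{(2)}(t))\Lambda^{(2)}(t)\big].$$
The frozen chain satisfies the hypotheses of Lemma 2, and both $\xi_i^{(2)}$ and $\Lambda^{(2)}$ are increasing functions. Thus
$$\dot p=q-p,\qquad 0\le q\le\epsilon(1-p)l. \tag{10}$$

The expected number of secondary episodes of virus 2 that begin during this episode is
$$n_\zeta=\int_0^\infty e^{-t}q(t)\,dt.$$
The expected contribution of this episode to $W$ is
$$W_\zeta=\int_0^\infty e^{-t}l(t)\,dt.$$
The same statements hold with the viruses interchanged.

*Step 3: A test function.* Let $h=\sqrt{\epsilon+3}-2>0$, so that
$$\epsilon=h^2+4h+1,\qquad r_-(\epsilon)=(1+2h)/\epsilon.$$
Put $a_1=h^2/2$, $a_2=a_1+2h$, $\mu=1+a_2$, and $p_*=\sqrt{a_1/a_2}\in(0,1)$. Define
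$$\psi(p)=\begin{cases}a_2(2p_*-p),&0\le p\le p_*,\\ a_1/p,&p_*\le p\le1.\end{cases}$$
This function is continuously differentiable and decreasing. It satisfies
$$\mu-\psi(1)=1+2h,\qquad \psi(0)=2\sqrt{a_1a_2}\le a_1+a_2=h^2+2h. \tag{11}$$

We claim that, on $[0,1]$,
$$\psi+p\psi'\ge0,\qquad(1-p)(\mu+\psi')\le1. \tag{12}$$
For $p\le p_*$, we have $\psi+p\psi'=2a_2(p_*-p)$ and $\mu+\psi'=1$. For $p\ge p_*$, we have $\psi+p\psi'=0$. The second inequality is trivial at $p=1$. For $p_*\le p<1$, put $v=(1-p)/p$. Since $p^{-2}-1\ge2v$,
$$\mu+\psi'(p)=1+2h-a_1(p^{-2}-1)\le1+2h-h^2v\le1+\frac1v=\frac1{1-p}.$$
This proves (12).

By (10) and (12), $(\mu+\psi'(p))q\le\epsilon l$. Therefore
$$\frac d{dt}\big[e^{-t}\psi(p)\big]=e^{-t}\big[\psi'(p)q-\psi(p)-p\psi'(p)\big]\le e^{-t}(\epsilon l-\mu q).$$
Integrating over $[0,\infty)$ gives
$$\mu n_\zeta-\epsilon W_\zeta\le\psi(p(0)). \tag{13}$$

*Step 4: Summation.* We have $p(0)=0$ for a primary episode and $p(0)=1$ for a secondary one. For an initial episode, $\psi(p(0))\le\psi(0)$. Every secondary episode begins during exactly one episode of the other virus. Summing (13) over all episodes of both viruses and taking expectations gives
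$$\mu n_{\rm s}-\epsilon W\le\psi(0)(n_0+n_{\rm p})+\psi(1)n_{\rm s}.$$
By (11),
$$(1+2h)n_{\rm s}\le\epsilon W+(h^2+2h)(n_0+n_{\rm p}).$$
Add $(1+2h)(n_0+n_{\rm p})$ to both sides, and use (8) and (9):
$$(1+2h)w_i\le\epsilon(W+n_0+n_{\rm p})\le\epsilon\big(Y_i(0)+(Bw)_i\big).$$
This is the $i$th entry of (7). ∎

We now prove Theorem 1. Since $R<r_-(\epsilon)$, the Neumann series shows that $r_-(\epsilon)D-B$ has a nonnegative inverse. Hence (7) implies (5).

Regard $V=u^\top Dw$ as a function of the initial state. Multiplying (7) by $u^\top$ gives $\theta V\le u^\top Y$. Each initial episode at agent $i$ has mean length $1/\delta_i$, so also $V\ge u^\top Y$.

The function $V$ is the expected integral of $u^\top DY$ up to absorption. The generator $\mathcal L$ of the chain therefore satisfies
$$\mathcal LV=-u^\top DY\le-\delta_{\min}u^\top Y\le-\theta\delta_{\min}V.$$
So $\mathrm EV$ decays at least at the exponential rate $\theta\delta_{\min}$, and (6) follows from $u^\top Y\le V\le\theta^{-1}u^\top Y$.

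Finally, Markov's inequality gives $\Pr(\tau>t)\le(2\kappa/\theta)e^{-\theta\delta_{\min}t}$, which yields the bound on $\mathrm E\tau$. ∎

### A construction common to Theorems 2 and 3

**Base graphs.** There are constants $\Delta,\alpha>0$ and connected $(\Delta-1)$-regular graphs on $N\to\infty$ vertices with the following property: every set $S$ of at most $N/2$ vertices has at least $\alpha|S|$ neighbors outside $S$ (Hoory et al., 2006).

Orient each edge both ways, and add a loop at each vertex. Every vertex then has $\Delta$ incoming and $\Delta$ outgoing arcs. The set $\Gamma(S)$ of out-neighbors of $S$ contains $S$, and
$$|\Gamma(S)|\ge(1+\alpha)|S|\quad\text{whenever }|S|\le N/2.$$
Fix $\pi\in(0,1)$ with $2^\Delta\pi^{\alpha/(2\Delta+2)}\le1/4$, and put $s=\pi/8$.

**Relays.** A *relay* of length $L$ is a finite set of agents divided into stages $1,\dots,L$, together with a *source* in stage $0$ and a *target* in stage $L+1$. We require the following.

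- Each agent has one healing rate $\delta_i$, used for both viruses. The source and the target have a common healing rate $\omega$.
- For each $m$, arcs have weights $\hat\beta_{ij}^{(m)}$ and lead only from one stage to the next.
- For each $m$, every agent lies on a path from the source to the target.

Define the *gains* by $g^{(m)}_{\rm source}=1$ and $g_i^{(m)}=\delta_i^{-1}\sum_j\hat\beta_{ij}^{(m)}g_j^{(m)}$. Write $g_{\rm out}^{(m)}$ for the gain at the target.

Given $b_1,b_2>0$ and $T\ge s/\omega$, run the relay on $[0,T]$ with infection rates $b_m\hat\beta_{ij}^{(m)}$. Start its agents healthy. Hold the source coinfected on $[0,s/\omega]$, and healthy afterwards. The relay *transmits* if, for each $m$, an ordinary $m$-arrow from an agent carrying virus $m$ reaches the target during $[T-s/\omega,T]$.

**Assembly.** Make each vertex of a base graph an agent, called a *hub*, with healing rate $\omega$. Replace each arc by $K$ copies of the relay, with the tail as source and the head as target. Call the resulting matrices $D$ and $\hat B^{(m)}$.

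For a fixed relay and fixed $K$, this gives a bounded family that satisfies Assumption 1, with $n$ proportional to $N$.

**Lemma 5.** *Let $\epsilon^{(1)},\epsilon^{(2)}>1$, and let $\bar\epsilon$ be the larger of the two. Let $b_1,b_2>0$, $\gamma\in(0,1)$ and $\nu>0$, with $(1-\gamma)(1+\bar\epsilon^2\nu)<1$. Suppose there is a constant $C$, and there are relays of arbitrarily large length $L$, such that for $m=1,2$:*

*(a) $g_i^{(m)}\le\nu e^{\nu k}$ for every agent $i$ in stage $k\in[L]$;*

*(b) $C^{-1}\le g_{\rm out}^{(m)}\le Ce^{\nu L}$;*

*(c) for some $T$, the relay transmits with probability at least $C^{-1}e^{-\nu L}$.*

*Then one of these relays and some $K$ give a family with the following properties, when each $B^{(m)}$ is a positive multiple of $\hat B^{(m)}$. If $R_1,R_2\le1-\gamma$, the healthy state of (2) is globally exponentially stable, uniformly in $n$. If $R_m\ge e^{4\nu}b_m$ for both $m$, the family sustains an outbreak.*

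*Proof:* Take $K=\lceil e^{2\nu L}\rceil$. We require $L$ to be large at three points below, each time independently of $N$.

*Step 1: Reproduction numbers.* Put $\varrho_m=(\Delta Kg_{\rm out}^{(m)})^{1/(L+1)}$. Consider the vector equal to one on the hubs and to $\varrho_m^{-k}g_i^{(m)}$ in stage $k$ of each relay. It is a positive eigenvector of $D^{-1}\hat B^{(m)}$, with eigenvalue $\varrho_m$.

Hence $\varrho_m$ is the spectral radius, it does not depend on $N$, and $B^{(m)}=(R_m/\varrho_m)\hat B^{(m)}$. By (b), for large $L$,
$$e^\nu\le\varrho_m\le e^{4\nu}. \tag{14}$$

*Step 2: The mean-field model.* Suppose $R_1,R_2\le1-\gamma$. Define $v^{(m)}$ to be one on the hubs and $\bar\epsilon^{-k/L}\varrho_m^{-k}g_i^{(m)}$ in stage $k$. By (a) and (14), $v_i^{(m)}\le\nu$ off the hubs.

Put $\vartheta=(1-\gamma)\bar\epsilon^{1/L}$. Take $L$ so large that $\vartheta':=\vartheta(1+\bar\epsilon^2\nu)<1$. The eigenvector equation gives
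$$
\begin{aligned}
(B^{(m)}v^{(m)})_i&\le\vartheta\delta_iv_i^{(m)}&&\text{off the hubs},\\
\bar\epsilon\,(B^{(m)}v^{(m)})_i&\le\vartheta\delta_iv_i^{(m)}&&\text{on the hubs}.
\end{aligned}\tag{15}
$$
In (3), the coefficient of $\lambda_i^{(m)}$ is at most $\min\{\bar\epsilon,\,1+\bar\epsilon y_i^{(\bar m)}\}$.

We show by induction on $k$ that, from some time $t_k$ onwards, $y_i^{(m)}\le v_i^{(m)}$ in stage $k$ for both $m$. The time $t_k$ will not depend on $N$ or on the initial state. For the hubs, which form stage $0$, take $t_0=0$.

Let $i$ be in stage $k$ and $t\ge t_{k-1}$. By (3) and (15),
$$\dot y_i^{(m)}\le-\delta_i\big(y_i^{(m)}-\bar\epsilon\vartheta v_i^{(m)}\big).$$
Since $\vartheta<1$, after a fixed delay we have $y_i^{(m)}\le\bar\epsilon v_i^{(m)}\le\bar\epsilon\nu$ for both $m$. From then on,
$$\dot y_i^{(m)}\le-\delta_i\big(y_i^{(m)}-\vartheta'v_i^{(m)}\big).$$
Since $\vartheta'<1$, a further fixed delay gives $y_i^{(m)}\le v_i^{(m)}$. This completes the induction.

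Let $\Sigma$ be the diagonal matrix equal to $\bar\epsilon$ on the hubs and to $1+\bar\epsilon\nu$ elsewhere. For $t\ge t_L$,
$$\dot y^{(m)}\le(-D+\Sigma B^{(m)})y^{(m)},\qquad \Sigma B^{(m)}v^{(m)}\le\vartheta'Dv^{(m)}.$$
By comparison with this positive linear system, $\max_iy_i^{(m)}/v_i^{(m)}$ decays at least at the exponential rate $(1-\vartheta')\delta_{\min}$.

On $[0,t_L]$, the maximum norm of $y^{(m)}$ grows by at most a fixed factor, because the row sums of $B^{(m)}$ are bounded. The entries of $v^{(m)}$ take finitely many values, independent of $N$. Since $x^{(m)},z\le y^{(m)}$, global exponential stability follows, uniformly in $n$.

*Step 3: The Markov process.* We use a standard block argument. Suppose $R_m\ge e^{4\nu}b_m$ for both $m$. By (14) and Lemma 1, it suffices to treat $B^{(m)}=b_m\hat B^{(m)}$.

Divide time into periods of length $T$. In each period, decide whether each relay transmits, using only its own arrows and the healing marks of its interior agents. Call a hub *bad* in a period if at least one of the following occurs.

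- It has a healing mark in the first or the last $s/\omega$ time units of the period.
- On one of its $\Delta$ outgoing base arcs, none of the $K$ relays transmits.

Different hubs and periods use disjoint parts of the Poisson processes, so these events are independent. By (c), for large $L$, a hub is bad with probability at most
$$4s+\Delta\exp(-e^{\nu L}/C)\le\pi.$$

Suppose $a\to a'$ is a base arc, neither endpoint is bad, and $a$ is coinfected at the start of the period. Then $a$ stays coinfected for $s/\omega$ time units. By Lemma 1, some relay delivers both viruses to $a'$ in the last $s/\omega$ time units. So $a'$ is coinfected at the end of the period.

Now let $S$ be a set of $k\le N/2$ hubs that are coinfected at the start of a period. If $\Gamma(S)$ contains $x$ bad hubs, then at least $(1+\alpha)k-(\Delta+1)x$ hubs are coinfected at its end. Since $|\Gamma(S)|\le\Delta k$, a union bound gives
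$$\Pr\Big(x\ge\frac{\alpha k}{2\Delta+2}\Big)\le2^{\Delta k}\pi^{\alpha k/(2\Delta+2)}\le4^{-k}.$$
Outside this event, at least $(1+\alpha/2)k$ hubs are coinfected at the end of the period.

Put $N'=\lfloor N/2\rfloor$, $k_0=1$, and $k_{j+1}=\min\{N',\lceil(1+\alpha/2)k_j\rceil\}$. This sequence increases strictly until it reaches $N'$, which takes $O(\log N)$ steps.

Start from one coinfected hub. The probability that at least $k_j$ hubs are coinfected at time $jT$, for every $j\le2^{N'}$, is at least
$$1-\sum_{k\ge1}4^{-k}-2^{N'}4^{-N'}.$$
This is at least $1/2$ when $N'\ge3$. As $n$ is proportional to $N$, the family sustains an outbreak. ∎

### Proof of Theorem 2

Take $b_1=b_2=b:=r_+(\epsilon)$. Choose $\nu>0$ with $e^{4\nu}\le1+\gamma$ and $(1-\gamma)(1+\epsilon^2\nu)<1$. By Lemma 5, it suffices to find relays that are the same for both viruses and satisfy (a)–(c).

**The relay.** Given $L\ge2$, we choose $T$ and then $d$ below, and set $\omega=1/T$. Stage 1 is a single agent, the *root*, with healing rate $\omega$. Each of the stages $2,\dots,L$ has $d$ agents with healing rate one. All arcs between consecutive stages are present, with the following weights:

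- $\nu\omega$ from the source to the root;
- $1$ from the root to each agent of stage 2;
- $1/d$ between consecutive stages among $2,\dots,L$;
- $\omega/d$ from each agent of stage $L$ to the target.

Every gain, other than that of the source, equals $\nu$. So (a) and (b) hold.

**Propagation from a coinfected root.** Consider one agent with healing rate one, exposed to a constant infection pressure $\lambda>0$ from each virus. Its four-state chain is reversible, with stationary weights $1,\lambda,\lambda,\epsilon\lambda^2$. In equilibrium, it carries a given virus with probability
$$f(\lambda)=\frac{\lambda+\epsilon\lambda^2}{1+2\lambda+\epsilon\lambda^2}.$$
The numerator of $f'$ is $1+2\epsilon\lambda+\epsilon\lambda^2$, so $f$ is increasing. Also
$$\frac{f(\lambda)}\lambda=\frac{\epsilon(1+\epsilon\lambda)}{\epsilon-1+(1+\epsilon\lambda)^2}.$$
This ratio equals $1/b$ at $\lambda_*=(\sqrt{\epsilon-1}-1)/\epsilon$, which is positive because $\epsilon>2$. Hence $y_*=f(\lambda_*)\in(0,1)$ satisfies $f(by_*)=y_*$.

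Hold the root coinfected, and start the later stages healthy. Let $y_k(t)$ be the limit as $d\to\infty$, given by Lemma 3, of the fraction of stage $k$ carrying a given virus. Put $y_1\equiv1$.

The limiting distribution of stage $k$ solves the forward equation of the four-state chain with pressure $by_{k-1}(t)$. If this pressure has a positive limit, the generator converges to an irreducible one, and the distribution converges to its stationary law. By induction on $k$,
$$y_k(\infty)=f(by_{k-1}(\infty))\ge y_*.$$

Choose $T>1$ so that $y_L(t)\ge3y_*/4$ for all $t\ge T/2$. By Lemma 3, we can then choose $d$ with the following property. With probability at least $1/2$, each virus is carried by at least $y_*d/2$ agents of stage $L$ throughout $[T/2,T]$.

**Transmission.** Now run the relay as in the definition of transmission, noting that $s/\omega=sT$. Consider the event that the root has no healing mark in $[0,T]$, and receives an ordinary arrow of each virus in $[0,sT]$. It has probability $e^{-2}(1-e^{-b\nu s})^2$. On this event, the root is coinfected on $[sT,T]$.

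Apply the preceding estimate from time $sT$, using Lemma 1 and $s<1/4$. With conditional probability at least $1/2$, each virus has at least $y_*d/2$ carriers in stage $L$ throughout $[(1-s)T,T]$.

The arrows into the target are independent of all these events. So the relay transmits with probability at least
$$\tfrac12e^{-2}(1-e^{-b\nu s})^2(1-e^{-bsy_*/2})^2.$$
This is a positive constant independent of $L$, which proves (c). ∎

### Proof of Theorem 3

Let $\bar\epsilon=\max_m\epsilon^{(m)}$. Choose $a>1$ and $\nu>0$ with $e^{4\nu}a\le1+\gamma$ and $(1-\gamma)(1+\bar\epsilon^2\nu)<1$. Put $b_m=a/\epsilon^{(\bar m)}$.

We construct relays satisfying (a)–(c) in which all healing rates, including $\omega$, equal one, and all arcs have the same weight $1/d$. Lemma 5 then proves the theorem.

**The relay.** Each stage $k\in[L]$ consists of two groups, $G_k^1$ and $G_k^2$. Each group is divided into $M$ numbered cells of $d$ agents. The integers $M$ and $d$ will not depend on $L$.

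The graph of virus $m$ has arcs from the source to all of stage 1, and from all of stage $L$ to the target. For $2\le k\le L$, it also has:

1. all arcs from each cell of $G_{k-1}^m$ to the cell of $G_k^m$ with the same number;
2. all arcs from $G_{k-1}^m$ to $G_k^{\bar m}$;
3. a perfect matching from $G_{k-1}^{\bar m}$ to $G_k^m$.

Thus the groups $G_k^m$ carry virus $m$ forward, while they are heavily exposed to virus $\bar m$. The matching only ensures that every agent lies on a path to the target.

**Gains.** Let $P_k$ and $Q_k$ be the gains of virus $m$ in $G_k^m$ and $G_k^{\bar m}$, respectively. Then $P_1=Q_1=1/d$, and
$$P_k=P_{k-1}+Q_{k-1}/d,\qquad Q_k=MP_{k-1},\qquad g_{\rm out}^{(m)}=M(P_L+Q_L).$$
By induction,
$$\frac1d\le P_k\le\frac1d\Big(1+\frac Md\Big)^{k-1},\qquad Q_k\le\frac Md\Big(1+\frac Md\Big)^{k-1}.$$
Hence (a) and (b) hold whenever $d\ge M/\nu$.

**A limiting pulse.** For $\eta\in(0,1)$, let $\phi_0(t)=\eta e^{-t}$, and for $j\ge1$ let
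$$\dot\phi_j=-\phi_j+a(1-\phi_j)\phi_{j-1},\qquad\phi_j(0)=0.$$
Each $\phi_j$ is positive for $t>0$. As $\eta\to0$, we have $\phi_j(t)/\eta\to e^{-t}(at)^j/j!$.

Since $a>1$, Stirling's formula gives an integer $\ell\ge1$ with $e^{-\ell}(a\ell)^\ell/\ell!>1$. Fix such an $\ell$. Then fix $\eta$ so small that
$$\phi_\ell(\ell)>\eta. \tag{16}$$

**Propagation in the relay.** Call stage $k$ *lit* if, for both $m$, every cell of $G_k^m$ has at least $\eta d$ agents carrying virus $m$. We claim that $M$ and $d$ can be chosen so that the following holds. If stage $k\le L-\ell$ is lit at some time, then stage $k+\ell$ is lit $\ell$ time units later with conditional probability at least $e^{-\nu}$.

By Lemma 1, we may keep only the stages $k,\dots,k+\ell$ and delete the matchings. We may also start with exactly $\lceil\eta d\rceil$ carriers of virus $m$ in each cell of $G_k^m$, and with no other infections.

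Fix $M$ and let $d\to\infty$. Lemma 3 applies with the cells as classes. By symmetry, all cells of a group have the same limit. In $G_{k+j}^m$, let $p_j^{(m)}$ be the limiting fraction carrying virus $m$, and $\sigma_j^{(m)}$ the limiting healthy fraction.

We have $p_0^{(m)}=\phi_0$. For $j\ge1$, an agent of $G^m_{k+j}$ receives pressure $b_mp_{j-1}^{(m)}$ from virus $m$, and pressure $Mb_{\bar m}p_{j-1}^{(\bar m)}$ from virus $\bar m$. Therefore
$$
\begin{aligned}
\dot p_j^{(m)}&=-p_j^{(m)}+\big[a(1-p_j^{(m)})-(a-b_m)\sigma_j^{(m)}\big]p_{j-1}^{(m)},\\
\dot\sigma_j^{(m)}&\le1-Mb_{\bar m}\,p_{j-1}^{(\bar m)}\sigma_j^{(m)}.
\end{aligned}\tag{17}
$$

We show by induction on $j$ that $p_j^{(m)}\to\phi_j$ uniformly on $[0,\ell]$ as $M\to\infty$, for both $m$. Suppose this holds for $j-1$. The function $\phi_{j-1}$ is bounded away from zero on compact subsets of $(0,\ell]$. The second line of (17) then gives $\sigma_j^{(m)}(t)\to0$ for every $t\in(0,\ell]$.

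By dominated convergence, $\int_0^\ell\sigma_j^{(m)}dt\to0$. Gronwall's inequality, applied to the first line of (17), completes the induction.

By (16), we can fix $M$ so that $p_\ell^{(m)}(\ell)>\eta$ for both $m$. Lemma 3 then gives a $d\ge M/\nu$ for which the claim holds.

**Transmission.** Take $L=1+J\ell$ and $T=2s+J\ell$, for any integer $J\ge1$.

With a probability $c_1>0$ that does not depend on $J$, all of stage 1 is coinfected at time $s$, and so is lit. By the claim and the Markov property, stage $L$ is then lit at time $s+J\ell=T-s$ with conditional probability at least $e^{-\nu J}$.

Given this, choose one carrier of each virus in stage $L$. With a probability $c_2>0$ that does not depend on $J$, both keep their virus for the remaining $s$ time units, and each sends an ordinary arrow of that virus to the target.

The relay therefore transmits with probability at least $c_1c_2e^{-\nu J}\ge c_1c_2e^{-\nu L}$. This proves (c), and with it the theorem. ∎
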